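# Knowing Roughly Who: Which Predictions Help Consumer Utility Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When payments are burnt, a truthful single-item mechanism can guarantee only a $\Theta(1/\log n)$ fraction of the highest value as consumer utility. Goldner, Mohan and Tsilivis showed that predicting who has the highest value removes this loss, while predicting the value does not. They asked which predictions help. We answer this for every *one-sided* prediction, meaning any scale-free claim that stays true when a value is raised toward the top.

The answer follows from a characterization of prior-free money burning. For every monotone homogeneous benchmark, the optimal competitive ratio is, up to an absolute constant, the median of the benchmark on i.i.d. shifted exponential values. For Lipschitz benchmarks we also determine the leading constant. Consequently, the prediction that the top-valued agents include some group from a family $\mathcal F$ has optimal consistency $(1+o(1))/\ln(1/p_c)$, where $p_c$ is the threshold of $\mathcal F$. For convex benchmarks, a deterministic posted-price mechanism in the random-order model is optimal up to a constant and has constant robustness.

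## 1 Introduction

An agency has one item and $n$ applicants with private values. It can screen them only by imposing costs, such as queues or paperwork, that benefit nobody. Its objective is therefore *consumer utility*: the winner's value minus the cost she bears. Hartline and Roughgarden [HR08] showed that the best possible guarantee is a $\Theta(1/\log n)$ fraction of the highest value.

Their lower bound uses independent exponential values with mean one. Whatever price an agent accepts, her expected remaining value is one, while the highest value is about $\ln n$.

**The Value of a Prediction.** Goldner, Mohan and Tsilivis [GMT26] asked what side information overcomes this barrier, and they settled two cases. The highest value is useless even when it is known exactly. The identity of the agent who holds it yields a constant fraction of the first-best, even for a deterministic online mechanism that must also survive a wrong prediction.

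Most forecasts are vaguer than a name. A model may rank the applicants or assign them probabilities. It may say only that some neighborhood is in great need, without saying which. The exponential example gives an impossibility bound for each such forecast. We show that these bounds are tight.

**Our Work.** We describe a guarantee by a *benchmark*, a monotone and homogeneous function $G$ of the value profile. Examples are the highest value, the value of a predicted agent, and the best average value of a group in a given list. Let $\alpha(G)$ be the best competitive ratio of a truthful mechanism against $G$, and let $\xi$ be a vector of independent standard exponentials. Our main result, Theorem 1, is that for every benchmark and every $n$,
$$\alpha(G)=\Theta\big(\operatorname{median}\,G(\mathbf 1+\xi)\big).$$
If $G$ is Lipschitz, as the three examples are, then $\alpha(G)=(1+o(1))\,\mathbb E\,G(\xi)$ as this expectation grows.

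In Section 3 we construct the mechanisms. Each one bets, through the prices it offers, against the hypothesis that values are exponential. The mechanism for general benchmarks is offline. For convex benchmarks we give a deterministic one in the online model of [GMT26].

In Section 4 we derive the consequences for predictions.

- We determine the optimal consistency of every one-sided prediction up to a constant. Revealing the highest value as well never helps by more than a constant (Theorem 5).
- The value of a prediction about groups is governed by its threshold, in the sense of random graph theory (Corollary 6). Constant consistency and robustness are possible even when the prediction treats all agents alike (Corollary 7).
- A forecast that agent $i$ is the top agent with probability $q_i$ yields utility $\Omega(\max_i v_i/\ln(e/q_i))$, whether or not it is accurate. Up to a constant, no other guarantee of the form $\max_i w_iv_i$ is attainable (Corollary 9). This provides the error tolerance asked for in [GMT26].

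### 1.1 Related Work

**Utility Maximization.** Hartline and Roughgarden [HR08] treat two benchmarks, the first-best and the optimal lottery. Fotakis et al. [FTTZ16] obtain a ratio logarithmic in the number of outcomes in general domains. Ezra, Schoepflin and Shaulker [ESS24] obtain $O(\log n)$ in several multi-parameter settings. For known independent priors, Ganesh and Hartline [GH25] prove the sharp ratio $(1+o(1))\ln n$ against the first-best, and they identify the exponential distribution as the extremal single-agent prior. Recent work approximates the Bayesian optimal mechanism in multi-item settings [GLT26, CLW26]. Qiao and Valiant [QV23] study online prices under the name of pen testing.

*Our work.* These results concern particular benchmarks. We treat all monotone homogeneous benchmarks at once, without a prior. The closest result of this kind is for revenue: Chen, Gravin and Lu [CGL14] characterize the attainable monotone benchmarks for digital goods through the equal-revenue distribution. Their condition is exact and ranges over all upward-closed sets. Their setting has no supply constraint, which is the main difficulty here.

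**Predictions.** Mechanisms have been augmented with predicted values [XL22], a predicted optimum [BGTZ24] and a recommended outcome [CSV24]. For consumer utility, [QV23] analyze knowledge of the highest value and of the multiset of values, and [GMT26] introduce the prediction of the top agent. Theorem 5 extends the impossibility theorem of [GMT26] from the vacuous prediction to all one-sided predictions.

**Techniques.** Random thresholds with exponentially growing density are due to Awerbuch et al. [AAFL96]; see also [QV23]. Betting on an event through its conditional probabilities goes back to Ville [Vil39]. Simulating the future is the random playout method of online learning [RSS12]. Estimating a scale from a sample, with a separate rule for a dominant agent, is standard [DNS06].

## 2 Preliminaries

There is one item and there are $n$ agents with public identities and private values $v\in\mathbb R_+^n$. Ties are allowed. We write $\mathrm{FB}(v)=\max_i v_i$, and $v_S$ for the profile $v$ with the values outside $S$ set to zero.

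Mechanisms are truthful in expectation, are individually rational, and never pay the agents. By Myerson's lemma [Mye81], they correspond to allocation probabilities $x_i(v)$ that are nondecreasing in $v_i$ and satisfy $\sum_i x_i(v)\le1$. The consumer utility is
$$U(v)=\sum_i\int_0^{v_i}x_i(z,v_{-i})\,dz .$$
An online posted-price mechanism sees the identity of each arriving agent and sets her price from the earlier bids. In the random-order model, $U(v)$ includes an expectation over the order.

A **benchmark** is a nonzero, coordinatewise nondecreasing function $G:\mathbb R_+^n\to\mathbb R_+$ with $G(cv)=cG(v)$ for all $c\ge0$. Such a function satisfies $G(v)\le G(\mathbf 1)\,\mathrm{FB}(v)$. It is continuous on the relative interior of each face of the orthant, and hence Borel. We call it **Lipschitz** if $G(v+s\mathbf 1)\le G(v)+s$ for all $s\ge0$.

Throughout, $\xi_1,\dots,\xi_n$ are independent exponentials with mean one. We define
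$$\alpha(G)=\inf\{\alpha:\text{some mechanism has }U(v)\ge G(v)/\alpha\text{ for all }v\},$$
$$\Gamma(G)=\mathbb E\,G(\xi),\qquad m(G)=\min\{t:\Pr[G(\mathbf 1+\xi)\le t]\ge\tfrac12\}.$$

Following [GMT26], a mechanism is **$\gamma$-consistent** if $U\ge\gamma\,\mathrm{FB}$ whenever the prediction is correct. It is **$\rho$-robust** if $U\ge\rho\,\mathrm{OPT}_L$ on every profile of distinct values, where
$$\mathrm{OPT}_L(v)=\max_{0\le z<\mathrm{FB}(v)}\ \frac{\sum_i(v_i-z)^+}{|\{i:v_i>z\}|}.$$

Our lower bounds use a variant of the example in [HR08].

**Lemma 1.** *Let $0\le a\le\tau\le\infty$ and $v_i=\min\{a+\xi_i,\tau\}$. Every mechanism has $\mathbb E\,U(v)\le a+1$.*

*Proof.* Fix $v_{-i}$ and write $x(z)=x_i(z,v_{-i})$. Agent $i$'s expected utility is
$$\int_0^a x(z)\,dz+\int_a^\tau x(z)e^{a-z}dz\le a\,x(a)+\mathbb E\,x(v_i)\le(a+1)\,\mathbb E\,x(v_i).$$
Average over $v_{-i}$ and sum over $i$. ∎

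## 3 Competitive Mechanisms for Every Benchmark

In this section we prove the characterization.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every $n$.*

*(a) Every benchmark satisfies $m(G)/4\le\alpha(G)\le C\,m(G)$.*

*(b) Every Lipschitz benchmark satisfies $\Gamma(G)\le\alpha(G)\le\Gamma(G)+C\big(1+\Gamma(G)^{4/5}\big)$.*

We first assume that the scale of the values is known, and then remove that assumption.

### 3.1 Warm-up: An Online Mechanism for a Known Scale

Let $V\subseteq\mathbb R_+^n$ be an upward-closed Borel set and let $K\ge0$. Fix a profile $v$ and number the agents in order of arrival. When agent $i$ arrives, we complete the profile with simulated values:
$$W_i(z)=(v_1,\dots,v_{i-1},\,z,\,K+\xi_{i+1},\dots,K+\xi_n).$$
Her *critical value* is the random variable $A_i=\inf\{z\ge0:W_i(z)\in V\}$, with $\inf\emptyset=\infty$. Its law depends only on the earlier bids. Define
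$$M_0=\Pr[K\mathbf 1+\xi\in V],\qquad M_i=\Pr[W_i(v_i)\in V],$$
$$h_i=\Pr[K<A_i\le v_i],\qquad d_i=\mathbb E\big[e^{K-A_i};\,A_i>K\big].$$
Here $\mathbb E[X;\mathcal E]$ denotes the expectation of $X$ times the indicator of $\mathcal E$. Note that $M_n=1$ if $v\in V$.

**Lemma 2.** $M_i-M_{i-1}\le h_i-d_i$.

*Proof.* We have $M_i\le\Pr[A_i\le v_i]\le\Pr[A_i\le K]+h_i$. Also $M_{i-1}=\Pr[W_i(K+\xi_i)\in V]$. Since $\xi_i$ is atomless and independent of $A_i$, this equals $\Pr[A_i\le K+\xi_i]=\Pr[A_i\le K]+d_i$. ∎

**Betting Mechanism $\mathcal M_{\rm bet}(V,\lambda)$.** Measure money in units of $\lambda$ and take $K=1$. For each arriving agent $i$, draw a fresh copy of $A_i$ and an independent standard exponential $\xi'$. If $1<A_i<\infty$, post the price $(A_i-1-\xi')^+$. Otherwise make no offer. Sell to the first agent whose value is at least her price.

**Theorem 2.** *For every $\lambda>0$, every $v\in V$ and every arrival order, $\mathcal M_{\rm bet}(V,\lambda)$ obtains*
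$$U(v)\ge\lambda\cdot\Pr[\lambda(\mathbf 1+\xi)\notin V].$$
*A quarter of this bound still holds if the winner's utility is capped at $\lambda$.*

*Proof.* Take $\lambda=1$. Given $A_i=A\in(1,\infty)$, an agent with value $z$ buys with probability $f(z)=\min\{1,e^{z+1-A}\}$. Her expected utility is
$$\int_0^z f=f(z)-f(0)+(z+1-A)^+\ \ge\ f(z)-f(0)+\mathbb 1[A\le z].\tag{1}$$
Let $x_i(z)$ be the probability that agent $i$, once reached, would buy at value $z$, and let $u_i$ be her expected utility once reached. Averaging (1) over $A_i$ and applying Lemma 2 gives
$$u_i\ge x_i(v_i)-d_i+h_i\ge x_i(v_i)+M_i-M_{i-1}.$$
Let $R_i=\prod_{j\le i}(1-x_j(v_j))$ be the probability that the item is unsold after agent $i$. Then
$$R_{i-1}(1-M_{i-1})-R_i(1-M_i)=R_{i-1}\big[M_i-M_{i-1}+x_i(v_i)(1-M_i)\big]\le R_{i-1}u_i .$$
Summing over $i$ and using $M_n=1$ gives $1-M_0\le U(v)$.

With the cap, the integral in (1) starts at $(z-1)^+$. Nothing changes for $z<1$. For $z\ge1$ the integral is at least $(1-1/e)f(z)$, while the right side of (1) lies in $[0,2f(z)]$. So (1) holds up to a factor of four, and the same argument applies. ∎

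### 3.2 A Mechanism for an Unknown Scale

Theorem 2 with $\lambda$ of order $G(v)/m(G)$ gives the desired ratio, but we do not know $G(v)$. Sampling cannot estimate it in general, since zeroing a single bid may make $G$ vanish.

We therefore bet at all scales simultaneously, which can go wrong in two ways. A scale that is too large may give the item to an agent of negligible value. We prevent this by taking $K$ large. A scale that is too small may charge an agent almost her whole value. We prevent this by discounting a price $z$ whenever $G(z,v_{-i})$ already shows that the scale is too small. The discount does not use agent $i$'s own bid, which is what keeps the mechanism truthful.

Let $G$ be Lipschitz, let $0<\varepsilon\le1/10$, and let $t\ge0$ satisfy $\Pr[G(\xi)\le t]\ge\varepsilon/2$. Put
$$\kappa=\ln\frac1\varepsilon,\quad K=\frac{40\kappa^2}{\varepsilon^2},\quad p=\frac{10\kappa}{\varepsilon},\quad N=\frac2{\varepsilon^2},\quad T=t+\frac{2K}{\varepsilon},\quad \psi(z)=e^z-1 .$$
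Let $V=\{w:G(w)\ge T\}$. Since $G(K\mathbf 1+\xi)\le K+G(\xi)$, we have $M_0\le1-\varepsilon/2$.

**All-Scales Mechanism $\mathcal M_{\rm all}$.** Collect all bids, and order the agents by index.

1. **Menus.** For each scale $\lambda\in\{e^{\varepsilon k}:k\in\mathbb Z\}$, let $A_i$ be the critical value for $V$, $K$ and the profile $v/\lambda$. Agent $i$ is *active* at scale $\lambda$ if $\sum_{j<i}x_j^\lambda(v_j)<1$. For an active agent, set
$$x_i^\lambda(z)=\mathbb E\left[\frac{\psi(\min\{z/\lambda,A_i\})}{\psi(A_i)};\ K<A_i<\infty\right].$$
For an inactive agent, set $x_i^\lambda\equiv0$.

2. **Discounts.** Compute
$$y_i(v)=N\sum_\lambda\int_0^{v_i}\omega_i^\lambda(z)\,dx_i^\lambda(z),\qquad \omega_i^\lambda(z)=\min\left\{1,\Big(\frac{e^\varepsilon T\lambda}{G(z,v_{-i})}\Big)^{p}\right\},$$
where $\omega_i^\lambda(z)=1$ if the denominator is zero.

3. **Allocation.** Give the item to agent $i$ with probability
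$$a_i(v)=e^{-\sum_{j<i}y_j(v)}\big(1-e^{-y_i(v)}\big),$$
where $e^{-\infty}=0$, and charge the Myerson payments.

One may picture a Poisson process of offers $(i,\lambda,z)$, in which $y_i$ is the intensity of the offers that agent $i$ can afford. The first agent holding such an offer wins.

**Proposition 3.** *$\mathcal M_{\rm all}$ is truthful and satisfies $U(v)\ge(1-8\varepsilon)\,G(v)/T$ for all $v$.*

Each $x_i^\lambda$ is continuous and nondecreasing, vanishes at zero, is at most one, and depends only on $v_1,\dots,v_{i-1}$. We need three further properties.

**Lemma 3.** *The following hold at every scale $\lambda$.*

*(i) The sum $\sum_i x_i^\lambda(v_i)$ is at most $2$. It is at least $\varepsilon/2$ if $G(v)\ge T\lambda$.*

*(ii) For every $z\ge0$, $\sum_i x_i^\lambda(z)\le3\,\psi(z/\lambda)/\psi(K)$.*

*(iii) If $0<\ell\le\lambda$ and $0\le s\le z$, then $x_i^\lambda(z-s)\ge(e^{-s/\ell}-e^{-z/\ell})\,x_i^\lambda(z)$.*

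*Proof.* We apply Lemma 2 to the profile $v/\lambda$. The active agents form an initial segment $1,\dots,r$, and each of them has $h_i\le x_i^\lambda(v_i)\le1$.

(i) The upper bound follows from the definition of an active agent. If $r<n$, the sum is at least one. If $r=n$ and $v/\lambda\in V$, it is at least $\sum_i h_i\ge M_n-M_0\ge\varepsilon/2$.

(ii) For $A\ge K$ we have $\psi(K)/\psi(A)\le e^{K-A}$, so $x_i^\lambda(z)\le d_i\,\psi(z/\lambda)/\psi(K)$. Lemma 2 and (i) give $\sum_{i\le r}d_i\le\sum_{i\le r}h_i+M_0\le3$.

(iii) Assume $z>0$. The ratio $\psi(\min\{u,A\})/\psi(u)$ is nonincreasing in $u$, so
$$x_i^\lambda(z-s)\ge x_i^\lambda(z)\,\frac{\psi((z-s)/\lambda)}{\psi(z/\lambda)}.$$
The last fraction is nondecreasing in $\lambda$, because $u\psi'(u)/\psi(u)=u/(1-e^{-u})$ is increasing. At $\lambda=\ell$ it is at least $(e^{(z-s)/\ell}-1)\,e^{-z/\ell}$. ∎

*Proof of Proposition 3.*

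**Truthfulness.** The probabilities $a_i$ telescope to a total of at most one. The bid $v_i$ enters $y_i$ only as the upper limit of integration. For $j<i$, it enters $y_j$ only through the discounts, which are nonincreasing in $v_i$. Hence $a_i$ is nondecreasing in $v_i$.

**Wasteful offers.** Fix $v$ with $G(v)>0$, and put
$$\mu=G(v)/T,\qquad \ell=e^{-2\varepsilon}\mu,\qquad \beta=K\mu/2 .$$
Call an offer $(i,\lambda,z)$ with $z\le v_i$ *wasteful* in either of two cases:

- $\lambda\ge\ell$ and $v_i<\beta$;
- $\lambda<\ell$ and $z>v_i-\beta$.

We claim that wasteful offers contribute at most $\varepsilon$ to $\sum_i y_i(v)$.

For the first kind, convexity gives $\psi(\beta/\lambda)\le(\ell/\lambda)\,\psi(\beta/\ell)$. Since $\beta/\ell\le2K/3$, we have $\psi(\beta/\ell)/\psi(K)\le e^{-K/3}\le\varepsilon^6$. By Lemma 3(ii), the contribution is at most
$$3N\varepsilon^6\sum_{\lambda\ge\ell}\frac\ell\lambda\le3N\varepsilon^6\cdot\frac2\varepsilon=12\varepsilon^3 .$$

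For the second kind, the Lipschitz property and $T\ge2K/\varepsilon$ give
$$G(z,v_{-i})\ge G(v)-\beta\ge(1-\varepsilon/4)\,T\mu\ge e^{-\varepsilon/2}\,T\mu .$$
Hence $\omega_i^\lambda(z)\le(e^{-\varepsilon/2}\lambda/\ell)^p=\varepsilon^5(\lambda/\ell)^p$. By Lemma 3(i), the contribution is at most
$$2N\varepsilon^5\sum_{\lambda<\ell}(\lambda/\ell)^p\le4N\varepsilon^5=8\varepsilon^3 .$$
The total is at most $20\varepsilon^3\le\varepsilon$, as claimed.

**Useful offers.** Call the other affordable offers *useful*, and let $g_i$ be their contribution to $y_i(v)$. One scale lies in $(e^{-\varepsilon}\mu,\mu]$. At that scale no affordable offer is discounted, so Lemma 3(i) gives $\sum_i y_i(v)\ge N\varepsilon/2=1/\varepsilon$. Therefore
$$\sum_i g_i\ge1/\varepsilon-\varepsilon.\tag{2}$$

**Lowering one bid.** Fix an agent $i$ with $g_i>0$. Then $v_i\ge\beta$. We lower her bid to $v_i-s$, where $0\le s\le\kappa\mu$, and bound the effect on both factors of $a_i$.

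Her bid shrinks by a fraction of at most $2\kappa/K=\varepsilon/(2p)$. By monotonicity and homogeneity, the same is true of every value of $G$ appearing in the discounts of earlier agents. These discounts therefore grow by a factor of at most $(1-\varepsilon/(2p))^{-p}\le1+\varepsilon$. Thus
$$\sum_{j<i}y_j(v_i-s,v_{-i})\le(1+\varepsilon)\Big(\varepsilon+\sum_{j<i}g_j\Big).\tag{3}$$

Agent $i$ can still afford every useful offer at scales below $\ell$, because $s\le\beta$. At each scale $\lambda\ge\ell$, Lemma 3(iii) shows that the prices in $[0,v_i-s]$ carry at least a fraction
$$\phi(s)=\big(e^{-s/\ell}-e^{-K/2}\big)^+$$
of the mass of $dx_i^\lambda$ on $[0,v_i]$. This remains true after discounting, since $\omega_i^\lambda$ is nonincreasing in the price. So $y_i(v_i-s,v_{-i})\ge\phi(s)g_i$, and by concavity
$$1-e^{-y_i(v_i-s,\,v_{-i})}\ge\phi(s)\,(1-e^{-g_i})\ge\frac{\phi(s)}{1+\varepsilon}\big(1-e^{-(1+\varepsilon)g_i}\big).\tag{4}$$

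**Total utility.** We have
$$\int_0^{\kappa\mu}\phi(s)\,ds\ge\ell(1-\varepsilon)-\kappa\mu e^{-K/2}\ge(1-4\varepsilon)\mu .$$
Agent $i$'s utility is at least $\int_0^{\kappa\mu}a_i(v_i-s,v_{-i})\,ds$. By (3) and (4),
$$U(v)\ge(1-4\varepsilon)\mu\cdot\frac{e^{-(1+\varepsilon)\varepsilon}}{1+\varepsilon}\sum_i e^{-(1+\varepsilon)\sum_{j<i}g_j}\big(1-e^{-(1+\varepsilon)g_i}\big).$$
The sum telescopes, and by (2) it is at least $1-e^{-1/\varepsilon}\ge1-\varepsilon$. Hence
$$U(v)\ge(1-4\varepsilon)(1-3\varepsilon)(1-\varepsilon)\mu\ge(1-8\varepsilon)\mu.\qquad∎$$

*Proof of Theorem 1.* Lemma 1 with $\tau=\infty$ and $a\in\{0,1\}$ shows that every benchmark satisfies
$$\alpha(G)\ge\Gamma(G)\qquad\text{and}\qquad\alpha(G)\ge\tfrac12\,\mathbb E\,G(\mathbf 1+\xi)\ge m(G)/4 .\tag{5}$$

For the upper bound in (b), Markov's inequality allows $t=(1+\varepsilon)\Gamma(G)$. Proposition 3 then gives
$$\alpha(G)\le(1+O(\varepsilon))\,\Gamma(G)+O(\varepsilon^{-4}).$$
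Take $\varepsilon=\min\{1/10,\Gamma(G)^{-1/5}\}$.

For the upper bound in (a), write $m=m(G)$ and note that $m\ge G(\mathbf 1)>0$. Define
$$\tilde G(v)=\sup_{s\ge0}\big[G(v+s\mathbf 1)/m-s\big].$$
This function is monotone and homogeneous, and $G/m\le\tilde G\le\mathrm{FB}$. Shifting $s$ shows that it is Lipschitz.

Suppose that $G(\mathbf 1+\xi)\le m$, which has probability at least $1/2$. Since $\xi+s\mathbf 1\le(1+s)(\mathbf 1+\xi)$, we then have $\tilde G(\xi)\le1$. Proposition 3 with $t=1$ and $\varepsilon=1/10$ gives $\alpha(\tilde G)\le C$. Hence $\alpha(G)\le Cm$. ∎

### 3.3 A Deterministic Online Mechanism

We now return to the model of [GMT26]: agents arrive in random order, and the mechanism has neither coins nor knowledge of the scale. We consider convex benchmarks, such as the welfare of the best lottery in an arbitrary list of lotteries.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every convex benchmark $G$, some deterministic posted-price mechanism for the random-order model is $c$-robust and satisfies $U(v)\ge c\,G(v)/\Gamma(G)$ for all $v$.*

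By (5), even offline randomized mechanisms with no robustness requirement can improve on this ratio by only a constant factor.

*Proof sketch.* The first half of the arrivals serves as a sample. Its values estimate the scale, and its order supplies the randomness that $\mathcal M_{\rm bet}$ needs on the second half. The estimate can fail when a single agent dominates $G$, and a secretary rule covers that case. Appendix A gives the full proof.

## 4 The Value of Predictions for Utility Maximization

We identify a prediction with the nonempty set $P$ of nonzero profiles on which it is correct. It is **one-sided** if it is closed under positive scaling and
$$w\in P,\quad w\le v,\quad \mathrm{FB}(v)=\mathrm{FB}(w)\quad\Longrightarrow\quad v\in P .$$
The vacuous prediction is one-sided. So are "agent $i$ has the highest value" and "some listed group has average value at least $\mathrm{FB}/2$".

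### 4.1 All One-Sided Predictions

Let $\gamma(P)$ be the supremum of the consistencies attainable offline with prediction $P$. Let $\gamma^+(P)$ be the corresponding supremum when the mechanism is also told the highest value. In both cases the mechanism must be truthful on all profiles, whatever it is told. Define the benchmark
$$G_P(v)=\sup\{\mathrm{FB}(w):w\in P,\ w\le v\},\qquad\sup\emptyset=0 .$$

**Theorem 5.** *For every one-sided prediction $P$, with $m=m(G_P)$,*
$$\frac1{Cm}\le\gamma(P)\le\gamma^+(P)\le\frac4m .$$
*Given the highest value, online posted prices achieve consistency $1/(4m)$ in every arrival order.*

*Proof.* The first inequality follows from Theorem 1(a), since $G_P=\mathrm{FB}$ on $P$. The second is immediate.

For the third, fix $0<\tau<m$ and let $v_i=\min\{1+\xi_i,\tau\}$. With probability at least $1/2$ we have $G_P(\mathbf 1+\xi)>\tau$. By scaling, there is then a profile $w\in P$ with $w\le\mathbf 1+\xi$ and $\mathrm{FB}(w)=\tau$. It follows that $w\le v$ and $\mathrm{FB}(v)=\tau$, so $v\in P$.

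A $\gamma$-consistent mechanism that is told $\tau$ therefore has expected utility at least $\gamma\tau/2$. Its expected utility is at most $2$, by Lemma 1 if $\tau\ge1$ and trivially otherwise. Now let $\tau\uparrow m$.

For the online claim, let $\tau$ be the given highest value. Apply Theorem 2 with $V=\{G_P\ge\tau\}$ and $\lambda=\tau/(2m)$. ∎

### 4.2 Predicting Groups

Let $\mathcal F$ be a nonempty family of nonempty groups of agents. Let $P_{\mathcal F}$ be the prediction that, in some group of $\mathcal F$, every member has the highest value. Its benchmark is
$$G_{\mathcal F}(v)=\max_{S\in\mathcal F}\ \min_{i\in S}v_i,$$
which is Lipschitz. A guarantee against $G_{\mathcal F}$ does not require exact ties. If all members of some group have value at least $\eta\,\mathrm{FB}$, it loses only the factor $\eta$.

Call a set of agents *$r$-random* if it contains each agent independently with probability $r$. The **threshold** $p_c$ of $\mathcal F$ is the value of $r$ at which an $r$-random set contains a member of $\mathcal F$ with probability $1/2$.

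**Corollary 6.** *Both $\gamma(P_{\mathcal F})$ and $\gamma^+(P_{\mathcal F})$ are $\Theta(1/\ln(e/p_c))$. As $p_c\to0$, uniformly in $n$ and $\mathcal F$, both equal*
$$\frac{1+o(1)}{\ln(1/p_c)} .$$

*Proof.* Put $L=\ln(1/p_c)$. The set $\{i:\xi_i\ge\tau\}$ is $e^{-\tau}$-random, so $G_{\mathcal F}(\xi)$ has median $L$ and $m(G_{\mathcal F})=1+L$. Theorem 5 gives the first claim.

For large $L$, Proposition 3 with $t=L$ and $\varepsilon=L^{-1/5}$ gives $\gamma(P_{\mathcal F})\ge(1-o(1))/L$.

For the converse we use the usual amplification of thresholds [BT87]. Let $k=\lceil L\rceil$ and $\tau=L-\ln k$. The set $\{i:\xi_i\ge\tau\}$ is $kp_c$-random, so it stochastically contains the union of $k$ independent $p_c$-random sets. Hence it contains a member of $\mathcal F$ with probability at least $1-2^{-k}$. Lemma 1 with $a=0$ gives $\gamma^+(P_{\mathcal F})\,\tau\,(1-2^{-k})\le1$. ∎

The next corollary gives an online guarantee for groups.

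**Corollary 7.** *Suppose that every group in $\mathcal F$ has at least $k$ members. Then a deterministic posted-price mechanism for the random-order model has constant robustness and utility*
$$\Omega\!\left(\frac{k}{k+\ln|\mathcal F|}\cdot\max_{S\in\mathcal F}\frac1{|S|}\sum_{i\in S}v_i\right).$$

*Proof.* Let $G$ be the best group average, which is convex. By Jensen's inequality,
$$e^{k\Gamma(G)/2}\le\sum_{S\in\mathcal F}\mathbb E\exp\Big(\frac k{2|S|}\sum_{i\in S}\xi_i\Big)=\sum_{S\in\mathcal F}\Big(1-\frac k{2|S|}\Big)^{-|S|}\le2^k|\mathcal F| .$$
Now apply Theorem 4. ∎

For example, place the agents on a cycle and predict that some $k$ consecutive agents all have the highest value. A union bound and a count of disjoint arcs give
$$(2n)^{-1/k}\le p_c\le\lfloor n/k\rfloor^{-1/k}.$$
The optimal consistency is therefore $\Theta(\min\{1,k/\ln n\})$, and Corollary 7 attains it. For $k\ge\ln n$ we obtain constant consistency and robustness from a prediction that is invariant under rotation and so favors no agent. By contrast, knowing only that some $\lceil\ln n\rceil$ agents share the top value leaves the consistency at $(1+o(1))/\ln n$.

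### 4.3 Predicting Individuals, with Errors

A forecast about individuals naturally leads to a guarantee of the form $G_w(v)=\max_i w_iv_i$, with larger weights on the likelier agents. For these benchmarks the lower bound (5) is exact.

**Theorem 8.** *For all positive weights, $\alpha(G_w)=\mathbb E\max_i w_i\xi_i$.*

*Proof.* Let $Z_i=w_i\xi_i$ and $\Gamma=\mathbb E\max_iZ_i$. Write $j\succ i$ if $w_jv_j>w_iv_i$, with ties broken by index. Take empty maxima to be zero, and set
$$x_i(v)=\frac{w_i}{\Gamma}\Pr\Big[Z_i>\max_{j\succ i}Z_j\Big]=\frac1\Gamma\,\mathbb E\Big(Z_i-\max_{j\succ i}Z_j\Big)^+ .$$
The equality holds by memorylessness. The rule is nondecreasing in $v_i$, and the right side telescopes along $\succ$ to $\sum_ix_i(v)=1$.

Integrating the middle expression over agent $i$'s bid shows that her utility is
$$\frac1\Gamma\,\mathbb E\Big(w_iv_i-\max_{j:\,Z_j>Z_i}w_jv_j\Big)^+ .$$
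These terms telescope along the order of the $Z_i$, so $U(v)=G_w(v)/\Gamma$. The matching lower bound is (5). ∎

With equal weights, the $j$-th highest bidder wins with probability $1/(jH_n)$, where $H_n$ is the $n$-th harmonic number. The utilities are then proportional to the Shapley values of the airport game [LO73]. The same harmonic allocation appears in fair division [BLWZ26].

**Corollary 9.** *For every probability vector $q$, some mechanism guarantees*
$$U(v)\ge\frac e{e+1}\,\max_{i:\,q_i>0}\frac{v_i}{\ln(e/q_i)}\qquad\text{for all }v.$$
*A deterministic posted-price mechanism for the random-order model guarantees a constant fraction of this, with constant robustness.*

*Conversely, suppose that a mechanism guarantees $U\ge G_w$ for some positive weights $w$. Then there is a probability vector $q$ with $w_i\le3/\ln(e/q_i)$ for all $i$.*

The proof is in Appendix B. The natural measure of prediction error is thus the log-loss $\ln(1/q_{i^*})$, where $i^*$ is the true top agent. A point mass $q$ gives constant consistency and robustness for the prediction that names one agent. Given a predicted ranking, we take $q$ proportional to the inverse square of the rank. If the top agent is ranked $r$-th, the utility is then $\Omega(\mathrm{FB}/\ln(1+r))$.

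The exponential distribution also limits predictors that are not one-sided.

**Proposition 10.** *Suppose that a predictor sees the whole profile and sends one of $2^b$ messages. No mechanism that uses the message can guarantee more than a $(1+b\ln2)/H_n$ fraction of the first-best on all profiles.*

The proof is in Appendix B. A predictor that yields constant consistency on every profile therefore needs $\Omega(\log n)$ bits, which is the length of the top agent's name up to a constant.

**Discussion and open directions.** The characterization concerns monotone benchmarks. It does not cover predictions asserting that some values are low, such as a gap below the top value. We have not optimized the constants $C$ and $c$ or addressed running time.

Two questions remain open. First, is $\alpha(G)=\Gamma(G)$ for every convex benchmark? Theorem 8 proves this for weighted maxima, and Theorem 1(b) proves it asymptotically for Lipschitz benchmarks. Second, does Theorem 4 extend to nonconvex benchmarks, with $m(G)$ in place of $\Gamma(G)$? For those benchmarks, our mechanisms need either offline access to the bids or knowledge of the scale.

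## A Proofs from Section 3

*Proof of Theorem 4.* Write $\Gamma=\Gamma(G)$, and let $e_i$ be the $i$-th unit vector. Jensen's inequality gives $G(e_i)\le G(\mathbf 1)\le\Gamma$. Subadditivity then gives $\mathbb E\,G(\mathbf 1+\xi)\le2\Gamma$.

If $n<16$, give the item to the first arrival for free. This obtains at least $\mathrm{FB}/16$, and both $G/\Gamma$ and $\mathrm{OPT}_L$ are at most $\mathrm{FB}$. From now on assume $n\ge16$.

**Betting with a finite seed.** Use the notation $x_i,R_i$ from the proof of Theorem 2. Given $\theta\in(0,1]$, offer agent $i$, if she is reached, the least price $z\ge0$ with
$$\theta\le1-R_{i-1}+R_{i-1}\,x_i(z).$$
Make no offer if there is no such price. Agent $i$ wins exactly when $\theta\in(1-R_{i-1},\,1-R_i]$. For uniform $\theta$, the outcome has the same law as in $\mathcal M_{\rm bet}$.

As a function of $\theta$, the capped utility takes values in $[0,\lambda]$. It is nonincreasing on each of these intervals and zero beyond them, so its total variation is at most $2n\lambda$. Drawing $\theta$ uniformly from $\{1/Q,2/Q,\dots,1\}$ therefore changes its expectation by at most $2n\lambda/Q$.

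**Robustness.** We use Theorem 2 of [GMT26]. It gives a deterministic posted-price mechanism $\mathcal M_{\rm phase}$ whose expected utility in random order is at least $\mathrm{OPT}_L/(625e)$ on profiles of distinct values. That mechanism uses its first $n/(2e)$ arrivals only as an unordered sample.

We run $\mathcal M_{\rm phase}$ if the first arrival has a smaller index than the second. Swapping these two arrivals does not change its outcome, so we obtain half of its guarantee.

**The other branch.** Otherwise, observe the set $S$ of the first $k=\lfloor n/2\rfloor$ arrivals without serving them. Let $\bar S$ be the remaining agents and put $s=G(v_S)$.

In this branch, the relative order of the indices in the sample is uniform over $k!/2$ patterns. It is independent of $S$ and of the order of $\bar S$. From it we read a fair bit and an independent seed $\theta$ with $Q=k!/4\ge32n$ possible values. The bit selects one of two rules for $\bar S$.

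- *Betting rule.* If $s>0$, run $\mathcal M_{\rm bet}(V,\lambda)$ with seed $\theta$, where
$$V=\{w\in\mathbb R_+^{\bar S}:G(w,0_S)\ge s/32\},\qquad\lambda=\frac{s}{128\,\Gamma}.$$
- *Secretary rule.* Post the price $s/G(e_i)$ to each agent $i$ with $G(e_i)>0$. Sell to the first agent whose value strictly exceeds her price.

By Markov's inequality, $\Pr[\lambda(\mathbf 1+\xi)\in V]\le1/2$. So whenever $G(v_{\bar S})\ge s/32>0$, Theorem 2 shows that the betting rule obtains at least
$$\frac\lambda8-\frac{2n\lambda}Q\ge\frac\lambda{16}=\frac{s}{2048\,\Gamma}.\tag{6}$$

**Analysis.** Let $g=G(v)>0$. The function $w\mapsto G(w^+)$ is sublinear and monotone on $\mathbb R^n$. A subgradient $\pi$ at $v$ therefore satisfies $\pi\ge0$, $\langle\pi,v\rangle=g$, and $\langle\pi,w\rangle\le G(w)$ for all $w\ge0$. Put $b_i=\pi_iv_i$ and $b(I)=\sum_{i\in I}b_i$, so that $G(v_I)\ge b(I)$ for every set $I$ of agents. Note also that $\Pr[i\in S,\ j\in\bar S]\ge1/4$ for $i\ne j$.

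*Case 1: every $b_i\le3g/4$.* Then
$$\mathbb E\big[b(S)\,b(\bar S)\big]\ge\tfrac14\Big(g^2-\sum_ib_i^2\Big)\ge g^2/16 .$$
The product never exceeds $g^2/4$, so it is at least $g^2/32$ with probability at least $1/8$. On that event, $s\ge g/32$ and $G(v_{\bar S})\ge g/32\ge s/32$. So (6) applies.

*Case 2: some $b_i>3g/4$, and $g':=G(0,v_{-i})\ge g/4$.* Condition on $i\in\bar S$, which has probability at least $1/2$. Every other agent then lies in $S$ with probability at least $1/2$, so Jensen's inequality gives $\mathbb E\,s\ge g'/2$. Since $s\le g'$, we have $s\ge g'/4\ge g/16$ with probability at least $1/3$. Also $G(v_{\bar S})\ge3g/4\ge s/32$. So (6) applies.

*Case 3: some $b_i>3g/4$, and $G(0,v_{-i})<g/4$.* Let $j\ne i$ maximize $v_jG(e_j)$. With probability at least $1/4$, $j\in S$ and $i\in\bar S$. Then $v_jG(e_j)\le s<g/4$, so no agent other than $i$ buys under the secretary rule. Agent $i$ obtains
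$$\frac{v_iG(e_i)-s}{G(e_i)}\ge\frac{b_i-g/4}{\Gamma}\ge\frac g{2\Gamma}.$$

In each case the appropriate rule is run with probability $1/4$, independently of $S$. The expected utility is therefore $\Omega(g/\Gamma)$. ∎

## B Proofs from Section 4

*Proof of Corollary 9.* Ignore the agents with $q_i=0$, and put $w_i=1/\ln(e/q_i)\le1$ for the others. Then
$$\Gamma(G_w)\le1+\sum_i\mathbb E\,(w_i\xi_i-1)^+=1+\sum_iw_ie^{-1/w_i}\le1+\frac1e .$$
Theorems 8 and 4 give the two guarantees.

Conversely, if $U\ge G_w$, then (5) gives $\mathbb E\max_iw_i\xi_i\le1$. In particular, every $w_i\le1$. By Markov's inequality,
$$\prod_i\big(1-e^{-2/w_i}\big)=\Pr\big[\max_iw_i\xi_i\le2\big]\ge\tfrac12,$$
so $\sum_ie^{-2/w_i}\le\ln2<1$. Choose a probability vector with $q_i\ge e^{-2/w_i}$ for all $i$. Then $w_i\ln(e/q_i)\le w_i+2\le3$. ∎

*Proof of Proposition 10.* For any mechanism and any $t\ge0$, monotonicity and $\sum_ix_i(v)\le1$ give
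$$U(v)\le t+\sum_i\int_0^{(v_i-t)^+}x_i(z,v_{-i})\,dz .$$
At $v=\xi$, the $i$-th integral has expectation $e^{-t}\,\mathbb E\,x_i(\xi)$. Hence $\mathbb E\,(U(\xi)-t)^+\le e^{-t}$.

Let $U_1,\dots,U_{2^b}$ be the utilities of the mechanisms that are run on the different messages. A guarantee of $\gamma\,\mathrm{FB}$ on all profiles implies
$$\gamma H_n=\gamma\,\mathbb E\,\mathrm{FB}(\xi)\le\mathbb E\max_jU_j(\xi)\le t+2^be^{-t}.$$
Take $t=b\ln2$. ∎
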